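# How Many Checkpoints Does Agnostic Reinforcement Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic PAC reinforcement learning with a simulator that can store only $k$ states at a time. Jia et al. (2023) showed that the spanning capacity $\mathfrak C(\Pi)$ of a policy class characterizes learnability with unlimited resets, but not in online RL, which is the case $k=0$. We show that three checkpoints close this gap. They suffice to evaluate every policy of any finite class $\Pi$, in any MDP with $S$ states and horizon $H$, from $\mathrm{poly}(\mathfrak C(\Pi),H,1/\varepsilon,\log|\Pi|,\log S)$ samples. One checkpoint does not suffice. When an exploratory policy is given, exactly two are needed. We also show that the factor $\log S$ is unavoidable: for no fixed $k$ is there a polynomial bound independent of $S$. Our algorithm predicts the values of most policies by an Occam argument and then checks which predictions are correct. The check uses a coupling that certifies, without running a policy, that the states it visits have been explored.

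## 1 Introduction

Many reinforcement learning (RL) systems save the state of a simulator and return to it later (Ecoffet et al., 2021; Yin et al., 2023). Theory usually treats this ability as all or nothing. An online learner can only restart the episode, while a learner with local access can return to every state it has seen. The second model assumes that snapshots are free. When the environment is a virtual machine or a large physical simulation, a restorable snapshot can cost far more than a record of what was observed.

The distinction matters in agnostic RL, where the learner competes with the best policy in a class $\Pi$ and assumes nothing about the MDP. Jia et al. (2023) proved that the spanning capacity $\mathfrak C(\Pi)$ governs the sample complexity under local access, and that online learning can be superpolynomially harder. Li et al. (2026) determined the worst-case online rate. The local-access algorithm keeps a whole layer of a trajectory tree available, so its number of snapshots grows with $\mathfrak C(\Pi)$. This leads to our question:

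> *How many states must a learner be able to store for spanning capacity to control the sample complexity?*

Our main contributions are:

- Three checkpoints suffice for every policy class and every MDP, with sample complexity polylogarithmic in the number of states $S$. Two suffice if the learner is given a policy that covers $\Pi$ (Section 3).
- One checkpoint does not suffice, even when uniformly random actions cover $\Pi$ (Section 4).
- For every fixed number of checkpoints, there are classes that need $\Omega(\log S)$ samples, where $\log S$ is superpolynomial in all other parameters (Section 5).

The table gives the resulting picture for binary actions, $\mathfrak C(\Pi)\le H$, $|\Pi|\le 2^H$, and constant accuracy and confidence.

| Checkpoints | State space | Worst-case samples | Source |
|---|---|---|---|
| $0$ | any | $H^{\Theta(\log H/\log\log H)}$ | Li et al. (2026) |
| $1$ | $S\le 2^H$ | $H^{\Omega((\log H/\log\log H)^{1/3})}$ | Theorem 3 |
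| $3$ | $S\le 2^H$ | $H^{O(1)}$ | Theorem 1 |
| any constant | any | $H^{\omega(1)}$ | Theorem 4 |
| $2H$ | any | $H^{O(1)}$ | Jia et al. (2023) |

We do not settle the case of two checkpoints without an exploratory policy.

## 2 Setup and Motivation

### 2.1 RL Preliminaries

**Markov Decision Processes.** The state space $\mathcal S=\mathcal S_1\sqcup\dots\sqcup\mathcal S_H$ has $S$ elements, and the action set is finite. The transition kernel $P$ and the reward distributions are unknown. Rewards are nonnegative and sum to at most one in every episode. We take $\mathcal S_1=\{s_\top\}$. A random start reduces to this case by prepending a layer on which all policies agree. Statements about values at a state refer to states that can be reached from $s_\top$.

**Policies.** The learner knows a finite class $\Pi$ of deterministic Markov policies. We write $V^\pi(x)$ for the value of $\pi$ from $x$, set $V^\pi=V^\pi(s_\top)$, and write $d^\pi(s)$ for the probability that $\pi$ visits $s$.

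A *table* $F$ assigns a successor to every state-action pair before the last layer. The *random table* draws the entries $F(s,a)\sim P(\cdot\mid s,a)$ independently. The path of a policy in the random table has the law of an ordinary trajectory.

**Definition 1** (Spanning capacity; Jia et al., 2023). $\mathfrak C(\Pi)$ is the maximum, over all tables and layers, of the number of state-action pairs in that layer visited by policies of $\Pi$.

We abbreviate $C=\mathfrak C(\Pi)$. The bound $C$ also holds when all policies start from another state $x$, since a table can send the entire preceding layer to $x$. In particular, $\mathcal A(x)=\{\pi(x):\pi\in\Pi\}$ has at most $C$ elements.

### 2.2 Agnostic PAC RL with Checkpoints

**Definition 2** (Checkpoint access). A *$k$-checkpoint learner* controls a simulator with a current state and $k$ slots, all initially $s_\top$. At any time it may:

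- take an action, observe the reward and the next state, and move to that state;
- save the current state in a slot, overwriting the slot;
- load the state in a slot, leaving the slot unchanged;
- restart from $s_\top$.

Each action counts as one sample and uses fresh randomness. The learner's ordinary memory and computation are unlimited.

Let $n_k(\Pi;\varepsilon,\delta)$ be the least sample budget with which a $k$-checkpoint learner, in every MDP, returns a policy $\hat\pi$ satisfying $V^{\hat\pi}\ge\max_{\pi\in\Pi}V^\pi-\varepsilon$ with probability at least $1-\delta$. The learner may be randomized, and $\hat\pi$ need not lie in $\Pi$.

**Known Results.** The case $k=0$ is online RL, and $k=\infty$ is local access. Theorems 1 and 2 of Jia et al. (2023) give, for nontrivial classes and small $\varepsilon,\delta$,

$$\Omega\Big(\frac{C}{\varepsilon^2}\log\frac1\delta\Big)\le n_\infty(\Pi;\varepsilon,\delta)\le O\Big(\frac{HC}{\varepsilon^2}\log\frac{|\Pi|}\delta\Big).\tag{1}$$

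The lower bound holds even with a generative model. The upper bound samples the part of a random table that $\Pi$ reaches. Done layer by layer, this uses up to $2C$ checkpoints.

## 3 Three Checkpoints: Spanning Capacity is Necessary and Sufficient

**Theorem 1** (Upper Bound for Three Checkpoints). *Let $\varepsilon,\delta\in(0,1/2]$. For every $\Pi$ and every MDP, Algorithm 1 uses three checkpoints and*

$$O\Big(\big(H\,\mathfrak C(\Pi)/\varepsilon\big)^{30}\,\log^6\frac{S|\Pi|}{\varepsilon\delta}\Big)$$

*samples. With probability at least $1-\delta$, its estimates satisfy $|\hat V^\pi-V^\pi|\le\varepsilon$ for all $\pi\in\Pi$.*

The policy with the largest estimate is then $2\varepsilon$-optimal. We have not optimized the exponents. Combining the theorem with (1) gives a characterization.

**Corollary 1.** *Consider a sequence of classes with $\log|\Pi|$ and $\log S$ polynomial in $H$. It is learnable from $\mathrm{poly}(H,1/\varepsilon,\log(1/\delta))$ samples with three checkpoints if and only if it is so learnable with a generative model. Both hold if and only if $\mathfrak C(\Pi)$ is polynomial in $H$.*

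The third checkpoint is used only to certify exploration, and it can be dropped when exploration is provided.

**Theorem 2** (Upper Bound with an Exploratory Policy). *Suppose the learner is given a possibly randomized policy $\nu$ and a number $C_{\rm conc}$ such that $d^\pi(s)\le C_{\rm conc}\,d^\nu(s)$ for all $\pi\in\Pi$ and all $s$. Then two checkpoints and $\mathrm{poly}\big(C_{\rm conc},\mathfrak C(\Pi),H,1/\varepsilon,\log(S|\Pi|/\delta)\big)$ samples suffice for the accuracy guarantee of Theorem 1.*

Both theorems are proved in Appendix B.

### 3.1 Algorithm and Proof Ideas

**Predicting Most Values.** The function $\pi\mapsto V^\pi(x)$ is close to an average over a few tables. In each table, $\Pi$ reaches at most $HC$ pairs, so this function has a short approximate description. By Occam's razor, running a few random policies from $x$ therefore predicts the values of most policies at $x$.

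The best policy may be one of the exceptions, so the predictions must be checked. For this we measure their Bellman residuals at the states visited by a few random policies $e_1,\dots,e_m$, called *escorts*. The check is valid for $\pi$ only if the escorts cover the states that $\pi$ visits. Most policies are covered, but we need to know which ones, and we cannot afford to run them all.

**Key Tool: The Escort Process.** We turn coverage into another value function, which can be predicted and checked in the same way.

A *route* is a set of states with at most one state per layer. Let $\mathcal Z$ be the set of $m$-tuples of routes. Escort $i$ is *present* at $(s,z)\in\mathcal S\times\mathcal Z$ if $s\in z_i$.

**Definition 3** (Escort process of $\pi$). From $(s,z)$, draw $s'\sim P(\cdot\mid s,\pi(s))$. Independently, for each $i$, run $e_i$ from $s$ to the last layer and let $\rho_i$ be its route. Move to $(s',z')$, where

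$$z_i'=\begin{cases}z_i&\text{if }s\notin z_i,\\ \{s'\}&\text{if }s\in z_i\text{ and }e_i(s)=\pi(s),\\ \rho_i&\text{if }s\in z_i\text{ and }e_i(s)\ne\pi(s).\end{cases}$$

Let $L^\pi(x,z)$ be the probability that the process started at $(x,z)$ is ever *abandoned*, meaning that no escort is present. The starting time is included. Let $z^\top=(\{s_\top\},\dots,\{s_\top\})$.

An escort thus travels with $\pi$ while their actions agree, leaves when they disagree, and rejoins if their paths meet. Each escort follows an ordinary trajectory of its own policy. Hence, until it is abandoned, $\pi$ visits only states that we can sample by running the escorts. Spanning capacity makes abandonment unlikely for most $\pi$.

We check the prediction of $L^\pi$ at the escorts' states as well. This is not circular. To bound the probability of the first abandonment, the residuals need only be small *before* it occurs, and until then $\pi$ is covered.

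**The Certificate.** Let $\mathcal Q=\{\mathsf{val}\}\cup\mathcal Z$, and define

$$G_x(\pi,\mathsf{val})=V^\pi(x),\qquad G_x(\pi,z)=L^\pi(x,z).$$

Write $\|g(\pi)\|=\max_{q\in\mathcal Q}|g(\pi,q)|$. The family $G$ is a fixed point of the operator

$$(\mathcal Tg)_x(\pi,\mathsf{val})=\mathbb E[r+g_{x'}(\pi,\mathsf{val})],\qquad 
(\mathcal Tg)_x(\pi,z)=\begin{cases}1&\text{if no escort is present},\\ \mathbb E[g_{x'}(\pi,z')]&\text{otherwise.}\end{cases}$$

Here $(x',z')$ is one step of the escort process, $r$ is the reward, and $g_{x'}=0$ beyond the last layer.

The subroutine $\mathsf{Probe}(x)$ of Appendix B.2 returns a random prediction $\hat G_x$ of $G_x$. Let $\bar G_x$ be its mean, and put

$$\Delta_x(\pi)=\|\bar G_x(\pi)-(\mathcal T\bar G)_x(\pi)\|,\qquad \Lambda(\pi)=\sum_{i=1}^m\sum_s d^{e_i}(s)\Delta_s(\pi),$$

$$\mathrm{cert}(\pi)=\bar G_{s_\top}(\pi,z^\top)+2\Lambda(\pi).$$

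We show that $\mathrm{cert}(\pi)$ bounds the prediction error of *every* policy and is small for *most* policies.

> **Algorithm 1** ($\mathsf{Escort}$). Set $m=\lceil32HC/\varepsilon\rceil$ and $\Pi'=\Pi$. Repeat $R=\lceil\log_2(2|\Pi|/\delta)\rceil$ times, or until $\Pi'$ is empty:
>
> 1. Let $p$ be uniform on $\Pi'$, and draw $e_1,\dots,e_m$ independently from $p$.
> 2. Estimate $\bar G_{s_\top}(\pi,\mathsf{val})$ and $\mathrm{cert}(\pi)$ to within $\varepsilon/4$ for all $\pi$, with failure probability $\delta'=\delta/(4R)$ (Lemma 4).
> 3. For each $\pi\in\Pi'$ whose estimated certificate is at most $\varepsilon/2$, output its estimated value and remove it from $\Pi'$.

Slot 1 holds the state whose residual is being measured. Slot 2 holds the state being probed. Slot 3 holds the position of a training policy while the escorts are run from it.

## 4 One Checkpoint: Spanning Capacity is Not Sufficient

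**Theorem 3** (Lower Bound for One Checkpoint). *For every sufficiently large $H$, there is a class $\Pi$ with binary actions, $\mathfrak C(\Pi)\le H$, and $\log(S|\Pi|)=O(\log^{4/3}H)$, such that*

$$n_1(\Pi;1/8,1/8)\ge H^{\Omega((\log H/\log\log H)^{1/3})}.$$

*In the hard MDPs, rewards are deterministic, some policy in $\Pi$ has value one, and uniformly random actions satisfy the coverage condition of Theorem 2 with $C_{\rm conc}=H$.*

Theorems 2 and 3 show that, given an exploratory policy, a polynomial guarantee requires exactly two checkpoints.

**Proof Sketch for Theorem 3.** The full proof is in Appendix C. An episode enters a random outer lock, and each stage of this lock calls a random inner lock. There are so many locks that none is drawn twice. The reward is determined by the parity of hidden bits along the path, and these bits are correlated so that one policy always wins.

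To notice the correlation, the learner must follow that policy through two inner locks at one stage, or through an inner lock at every stage. Testing many policies in an inner lock requires moving the checkpoint inside it, after which all other inner locks of that stage are out of reach. As a result, each lock visited accounts for at most one tested policy.

## 5 Unrestricted State Spaces: No Fixed Number of Checkpoints is Sufficient

The bounds in (1) do not involve $S$. This feature cannot be kept with a constant number of checkpoints.

**Theorem 4** (Lower Bound for $k$ Checkpoints). *Fix $k\ge0$ and let $\gamma_k=1/(2^{k+2}-2)$. For every sufficiently large $H$, there is a class $\Pi$ with binary actions, $\mathfrak C(\Pi)\le H$, and $\log|\Pi|=O(\log^{3/2}H)$, such that*

$$n_k(\Pi;1/8,1/8)\ge\frac{\log_2S}{64}\ge H^{\Omega((\log H)^{\gamma_k})}.$$

*The implied constants may depend on $k$.*

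In particular, the dependence on $S$ in Theorem 1 cannot be improved to $(\log S)^{o(1)}$.

**Proof Sketch for Theorem 4.** We nest locks to depth $k+1$ and replace each hidden bit by an arbitrary function of the policy, displayed in the name of a state. This defeats the Occam argument. It also lets all policies have the same internal correlations, so the winner can be recognized only by following it through an entire outer lock. Appendix C shows that $k$ checkpoints allow this for at most one policy per sample.

## 6 Conclusion and Discussion

When states have descriptions of polynomial length, three checkpoints are as powerful as a generative model for agnostic RL, up to polynomial factors in the minimax sample complexity. Several questions remain.

- *Two Checkpoints.* Does Theorem 2 hold without an exploratory policy?
- *Bounds Independent of $S$.* The number of checkpoints needed is unbounded by Theorem 4 and at most $2\mathfrak C(\Pi)$. How fast does it grow?
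- *Efficiency.* Our polynomial has large degree, and $\mathsf{Probe}$ searches an exponentially large class. The results are statistical, and a practical algorithm would need further ideas.

## Appendix A. Detailed Comparison to Related Works

**Spanning Capacity.** The closest works are Jia et al. (2023) and Li et al. (2026), who treat unlimited resets and no resets. Our lower bounds borrow from both. The use of many locks whose sets of relevant policies have small intersections, and the probabilistic argument of Lemma 5, come from the block-free matrices of Jia et al. Having each policy enter an address after seeing a random context, which gives a constant value gap, appears in Li et al. We add the nesting, the parity structure, and the analysis of learners that can reset.

**Other Forms of Access.** Trajectory trees are due to Kearns et al. (1999). Ng and Jordan (2000) control the simulator's random seed, which our model does not allow. Krishnamurthy et al. (2025) and Gene Li (2026) study policy learning under coverage conditions, including resets to a given distribution. They do not limit the number of stored states.

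**Checking Predictions with Resets.** Estimating the size of a Bellman residual calls for repeated transitions from one state (Baird, 1995). Mhammedi et al. (2024) use local access for this purpose, given a realizable value class. Krishnamurthy et al. (2025) fit and test an emulator of policy values in Block MDPs with an exploratory reset distribution. Theorem 1 assumes no value class, latent structure, or exploratory distribution.

**Classical Tools.** Lemma 2 combines Maurey's sampling argument with Occam's razor (Blumer et al., 1987). The escort process builds on the standard coupling in which chains move together after meeting. Lemma 8 is a pebbling argument in the style of Paterson and Hewitt (1970). The hidden functions in Theorem 4 form a secret sharing scheme for a monotone formula (Benaloh and Leichter, 1988).

## Appendix B. Proofs for Section 3

Fix a round of Algorithm 1, with distribution $p$. Set $\eta=1/(35m^2)$ and note that $|\mathcal Z|\le(S+1)^{mH}$.

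### B.1 Properties of the Escort Process

**Lemma 1.** *Start the escort process of $\pi$ at $(s_\top,z^\top)$, and let $s_1,\dots,s_H$ be its states.*

*(a) For every $\pi$, every choice of escorts, and every $s\in\mathcal S_h$,*
$$\mathbb P(s_h=s\text{ and escort }i\text{ is present at time }h)\le d^{e_i}(s).$$

*(b) If $\pi,e_1,\dots,e_m$ are independent draws from $p$, then $\mathbb E\,L^\pi(s_\top,z^\top)\le HC/m$.*

**Proof.** By induction, the route of escort $i$ at time $h$ contains a state $y_h^i$ of layer $h$. The escort is present exactly when $y^i_h=s_h$.

The sequence $\tau=(s_1,\dots,s_H)$ is an ordinary trajectory of $\pi$. Condition on $\tau$ and reveal the escorts' rollouts one layer at a time. The sequences $y^1,\dots,y^m$ are then independent Markov chains. If $(y_h^i,e_i(y_h^i))=(s_h,\pi(s_h))$, then $y^i_{h+1}=s_{h+1}$. Otherwise $y^i_{h+1}\sim P(\cdot\mid y^i_h,e_i(y^i_h))$.

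This is also the law of the path of $e_i$ in the random table $F$, conditioned on the path of $\pi$ being $\tau$. So, unconditionally, $y^i$ is an ordinary trajectory of $e_i$. This proves (a).

For (b), fix $h$. Let $p_F(s)$ be the $p$-mass of the policies that visit $s\in\mathcal S_h$ in $F$, and let $\mu$ be its value at the state visited by $\pi$. Given $(\pi,\tau)$, the escorts are present independently, each with probability $\mathbb E[\mu\mid\pi,\tau]$. By Jensen's inequality, the probability that none is present at time $h$ is

$$\mathbb E\big(1-\mathbb E[\mu\mid\pi,\tau]\big)^m\le\mathbb E(1-\mu)^m=\mathbb E_F\sum_{s\in\mathcal S_h}p_F(s)(1-p_F(s))^m\le\frac Cm.$$

The last step holds because at most $C$ terms are nonzero and each is at most $1/m$. Sum over $h$. ∎

### B.2 The Probe

A *scenario* from $x$ consists of:

- a table, restricted to the at most $HC$ pairs that $\Pi$ reaches in it from $x$;
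- for each such pair, a reward in $[0,1]$ that is a multiple of $\eta/H$;
- for each reached state, an $m$-tuple of routes.

List these data layer by layer. The pairs reached in a layer are determined by the earlier entries, so there are at most $\big(S(1+H/\eta)|\mathcal Z|\big)^{HC}$ scenarios.

A scenario defines a function $g:\Pi\times\mathcal Q\to[0,1]$. The entry $g(\pi,\mathsf{val})$ is the total reward of $\pi$, truncated at one. The entry $g(\pi,z)$ indicates whether the escort process from $(x,z)$ is abandoned when it uses the scenario's transitions and routes.

Let $\mathcal G_x$ be the set of averages of $n_0$ such functions. This set does not depend on the MDP, and $\ln|\mathcal G_x|\le\Xi$, where we set

$$n_0=\lceil\eta^{-2}\ln(4|\Pi||\mathcal Q|)\rceil,\qquad \Xi=n_0HC\ln\big(S(1+H/\eta)|\mathcal Z|\big),$$
$$n_{\rm pol}=\lceil\eta^{-1}(\Xi+\ln(1/\eta))\rceil,\qquad n_{\rm run}=\lceil\eta^{-2}\ln(2n_{\rm pol}|\mathcal Q|/\eta)\rceil.$$

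> $\mathsf{Probe}(x)$. Save $x$ in slot 2.
>
> 1. Draw $n_{\rm pol}$ training policies from $p$, and run each $n_{\rm run}$ times from $x$. At each state of each run, save the state in slot 3, run every escort from it, reload it, and continue.
> 2. A run of $\pi$ gives its total reward and determines the escort process from $(x,z)$ for every $z$. Average over the runs to estimate $G_x(\pi,q)$ for all training policies and all $q$.
> 3. Return the first $\hat G_x\in\mathcal G_x$, in a fixed order, that is within $3\eta$ of all these estimates. If there is none, return the first element of $\mathcal G_x$.

Every element of $\mathcal G_x$ equals one at $(\pi,z)$ when no escort is present at $(x,z)$. The same is therefore true of $\bar G_x=\mathbb E\hat G_x$.

**Lemma 2.** *Let $\mathrm{err}_x(\pi)=\|\bar G_x(\pi)-G_x(\pi)\|$. For every $x$ and every choice of escorts, $\mathbb E_{\pi\sim p}\,\mathrm{err}_x(\pi)\le7\eta$.*

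**Proof.** Draw a scenario using the random table, the mean rewards rounded down, and independent rollouts of the escorts. The mean of its function is uniformly within $\eta$ of $G_x$. By Hoeffding's inequality and a union bound over $\Pi\times\mathcal Q$, an average of $n_0$ independent copies is uniformly within $\eta$ of this mean with positive probability. So some element of $\mathcal G_x$ is uniformly within $2\eta$ of $G_x$.

With probability at least $1-\eta$, all estimates in step 2 have error at most $\eta$. In that case step 3 finds a fit, and $\|\hat G_x(\pi)-G_x(\pi)\|\le4\eta$ for every training policy.

Call $g\in\mathcal G_x$ bad if $\|g(\pi)-G_x(\pi)\|>4\eta$ on a set of $p$-mass greater than $\eta$. The probability that the training policies avoid this set for some bad $g$ is at most $e^\Xi(1-\eta)^{n_{\rm pol}}\le\eta$. Hence

$$\mathbb E\,\mathbb E_{\pi\sim p}\|\hat G_x(\pi)-G_x(\pi)\|\le4\eta+\eta+2\eta.$$

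The claim follows by convexity of the norm. ∎

### B.3 The Certificate

**Lemma 3.** *(a) For every $\pi$ and every choice of escorts, $|V^\pi-\bar G_{s_\top}(\pi,\mathsf{val})|\le\mathrm{cert}(\pi)$.*

*(b) If $\pi$ and the escorts are independent draws from $p$, then $\mathbb E\,\mathrm{cert}(\pi)\le\varepsilon/16$.*

**Proof.** (a) Let $(s_h,z^h)$ be the escort process from $(s_\top,z^\top)$. Let $\kappa$ be the first time it is abandoned, with $\kappa=H+1$ if it never is. Some escort is present at every time before $\kappa$, so Lemma 1(a) gives

$$\mathbb E\sum_{h<\kappa}\Delta_{s_h}(\pi)\le\Lambda(\pi).\tag{2}$$

Define

$$X_h=\bar G_{s_h}(\pi,z^h),\qquad Y_h=V^\pi(s_h)-\bar G_{s_h}(\pi,\mathsf{val}),\qquad X_{H+1}=Y_{H+1}=0.$$

On $\{h<\kappa\}$, given the process up to time $h$, the expectations of $X_{h+1}-X_h$ and $Y_{h+1}-Y_h$ are each at most $\Delta_{s_h}(\pi)$ in absolute value. Also, $X_\kappa=\mathbb 1\{\kappa\le H\}$ and $|Y_\kappa|\le\mathbb 1\{\kappa\le H\}$. Telescoping and applying (2) twice,

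$$|Y_1|\le\mathbb E|Y_\kappa|+\Lambda(\pi)\le\mathbb EX_\kappa+\Lambda(\pi)\le X_1+2\Lambda(\pi)=\mathrm{cert}(\pi).$$

(b) Since $G=\mathcal TG$,

$$\Delta_x(\pi)\le\mathrm{err}_x(\pi)+\sum_{a\in\mathcal A(x)}\mathbb E_{x'\sim P(\cdot\mid x,a)}\,\mathrm{err}_{x'}(\pi),$$

where the sum is absent in the last layer. Lemma 2 then gives

$$\mathbb E_{\pi\sim p}\Delta_x(\pi)\le14C\eta.\tag{3}$$

Thus $\mathbb E_{\pi\sim p}\Lambda(\pi)\le14mHC\eta$. Using Lemma 1(b), and Lemma 2 at $s_\top$,

$$\mathbb E\,\mathrm{cert}(\pi)\le\frac{HC}m+7\eta+28mHC\eta\le\frac{2HC}m\le\frac\varepsilon{16}.\qquad∎$$

**Lemma 4.** *Step 2 of Algorithm 1 can be carried out with three checkpoints and the samples of $O(Cn_{\rm in}n_{\rm out})$ probes, where*

$$\xi=\frac{\varepsilon}{20mH},\qquad n_{\rm in}=\lceil8\xi^{-2}\ln(2|\mathcal Q|)\rceil,\qquad n_{\rm out}=\lceil2\xi^{-2}\ln(6|\Pi|/\delta')\rceil.$$

**Proof.** Suppose $x$ is in slot 1. Probe $x$, and run each escort once from $x$. For each $a\in\mathcal A(x)$, take $a$ at $x$, record the reward, and probe the successor if there is one. For every $(\pi,q)$, these data give an unbiased estimate in $[-2,2]$ of $\bar G_x(\pi,q)-(\mathcal T\bar G)_x(\pi,q)$.

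Average $n_{\rm in}$ independent repetitions, and let $\hat\Delta_x(\pi)\in[0,2]$ be the largest absolute average over $q$. The maximal inequality for sub-Gaussian variables gives

$$|\mathbb E\hat\Delta_x(\pi)-\Delta_x(\pi)|\le2\sqrt{2\ln(2|\mathcal Q|)/n_{\rm in}}\le\xi.$$

Now repeat the following $n_{\rm out}$ times. Choose $(i,h)\in[m]\times[H]$ uniformly, run $e_i$ from $s_\top$ to a state $x$ in layer $h$, and compute $\hat\Delta_x$. Also probe $s_\top$.

Apply Hoeffding's inequality to the $3|\Pi|$ averages of $\hat\Delta_x(\pi)$, $\hat G_{s_\top}(\pi,\mathsf{val})$, and $\hat G_{s_\top}(\pi,z^\top)$. With probability at least $1-\delta'$, all are within $\xi$ of their means. The first mean is within $\xi$ of $\Lambda(\pi)/(mH)$. So the value is estimated to within $\xi$, and the certificate to within $\xi+4mH\xi\le\varepsilon/4$. ∎

### B.4 Proof of Theorem 1

With probability at least $1-\delta/4$, step 2 succeeds in every round. On this event, every removed policy has certificate at most $3\varepsilon/4$. By Lemma 3(a), its output has error at most $\varepsilon$.

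A successful round removes every policy with certificate at most $\varepsilon/4$. By Lemma 3(b) and Markov's inequality, the expected fraction of $\Pi'$ that survives a round is at most $1/4+\delta'\le1/2$. After $R$ rounds, $\Pi'$ is therefore nonempty with probability at most $|\Pi|2^{-R}\le\delta/2$.

It remains to count samples. Let $\iota=\ln(S|\Pi|/(\varepsilon\delta))$, and note that $H\le S$ and $C\le|\Pi|$. Then

$$n_0,\ n_{\rm run}=O(m^5H\iota),\qquad n_{\rm pol}=O(m^8H^3C\iota^2).$$

A probe takes $O(n_{\rm pol}n_{\rm run}mH^2)=O(m^{14}H^6C\iota^3)$ samples. The number of probes is $O(RCn_{\rm in}n_{\rm out})=O(m^5H^5C\varepsilon^{-4}\iota^3)$. The product is $O(H^{30}C^{21}\varepsilon^{-23}\iota^6)$. ∎

### B.5 Proof of Theorem 2

Omit the escorts and routes, and take $\mathcal Q=\{\mathsf{val}\}$. The probe no longer uses slot 3. Set

$$\mathrm{cert}(\pi)=C_{\rm conc}\sum_sd^\nu(s)\Delta_s(\pi),\qquad\eta=\frac{\varepsilon}{224\,C_{\rm conc}HC}.$$

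Telescoping $Y_h$ up to time $H+1$ gives $|Y_1|\le\sum_sd^\pi(s)\Delta_s(\pi)\le\mathrm{cert}(\pi)$. Lemma 2 and (3) hold for this $\eta$ and give $\mathbb E_{\pi\sim p}\mathrm{cert}(\pi)\le\varepsilon/16$. Thus both parts of Lemma 3 remain true.

In Lemma 4, run $\nu$ in place of $e_i$ and take $\xi=\varepsilon/(8C_{\rm conc}H)$. The argument of Appendix B.4 then applies, and all sample sizes are polynomial in the stated parameters. ∎

## Appendix C. Proofs for Sections 4 and 5

One construction proves both lower bounds. Its parameters are $k$, $n$, and positive divisors $r_i,w_i$ of $n$ for $0\le i\le k$. Let $\Theta=\{0,1\}^n$ and $N=2^n$. We also fix a set $\Gamma$ of functions $\Theta\to\{0,1\}$:

- In the *constant case* (Theorem 3), $k=1$ and $\Gamma$ consists of the two constant functions.
- In the *full case* (Theorem 4), $\Gamma$ consists of all functions.

### C.1 Construction of the MDP Family and Policy Class

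**Dynamics.** Actions are bits. The first action initializes a register $b$. The episode then executes a call of level $0$ with empty address.

A *call* of level $i\le k$ with address $\alpha$ proceeds as follows.

1. The environment draws $j\in[N^2]$ uniformly. The pair $I=(\alpha,j)$ is an *instance* of the call.
2. The next $r_i$ actions form a word $u$. The pair $J=(I,u)$ is a *lock* of level $i$.
3. For each *stage* $t=1,\dots,n/w_i$, the next $w_i$ actions form a word $v$, and then the call of level $i+1$ with address $(J,t,v)$ is executed.

A call $\lambda$ of level $k+1$ is a *leaf*, and we regard it as its own only instance. It lasts one step. The state displays a function $g_\lambda\in\Gamma$, and the action is added to $b$ modulo two.

The states after $s_\top$ have three forms:

- *routing states* $(I,u',b)$, where $u'$ is the unfinished word of step 2;
- *lock states* $(J,t,v',b)$, where $v'$ is the unfinished word of step 3;
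- *leaf states* $(\lambda,g,b)$, for all $g\in\Gamma$.

An address records all enclosing calls, so the dynamics are Markov. A finished call affects the state only through $b$.

Every episode makes $m_i=\prod_{i'<i}(n/w_{i'})$ calls of level $i$, on a fixed schedule. The state space is therefore layered, with

$$H_0=1+\sum_{i\le k}m_i(r_i+n)+m_{k+1}$$

layers. We append single-state layers to reach horizon $H$.

**Rewards.** Each level-$0$ instance $I$ has a hidden bit $\phi_I$. The step in layer $H_0$ pays one if the final register equals $\phi_I$. All other rewards are zero. An MDP in the family is specified by $\phi=(\phi_I)$ and $\mathbf g=(g_\lambda)$.

**Policy Class.** Fix a map $\chi_I:\Theta\to\{0,1\}^{r_i}$ for each instance $I$ of level $i\le k$. Call $\theta$ a *member* of the lock $(I,u)$ if $\chi_I(\theta)=u$. The class is $\Pi=\{\pi_\theta:\theta\in\Theta\}$, where $\pi_\theta$ plays:

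- bit $|u'|+1$ of $\chi_I(\theta)$ at $(I,u',b)$;
- bit $(t-1)w_i+|v'|+1$ of $\theta$ at $(J,t,v',b)$ if $\theta$ is a member of $J$, and $0$ if it is not;
- $g(\theta)$ at $(\lambda,g,b)$;
- $0$ at $s_\top$ and in the appended layers.

Each level multiplies the number of addresses by at most $N^2\cdot2^{r_i}\cdot n\cdot2^{w_i}\le N^5$. So there are at most $N^{5(k+1)}$ locks of each level, and

$$|\Gamma|\le S\le H+|\Gamma|\,N^{O(k+1)}.\tag{4}$$

### C.2 Bounding the Spanning Capacity

Let $\ell_i=2n/r_i$ and $B=11(k+1)n$.

**Lemma 5.** *The maps $\chi_I$ can be chosen so that, for each $i$, any $\ell_i$ distinct locks of level $i$ have fewer than $B$ common members.*

**Proof.** Choose all values $\chi_I(\theta)$ independently and uniformly. Two locks of the same instance have no common member. For $\ell_i$ locks of distinct instances, each $\theta$ is a common member independently with probability $2^{-r_i\ell_i}=N^{-2}$. The probability of at least $B$ common members is then at most $N^BN^{-2B}$. Since $\ell_i\le2n$, the union bound over levels and sets of locks is at most $(k+1)N^{10(k+1)n-B}<1$. ∎

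Fix such maps. Call the routing layers *free*. In the full case, call the leaf layers free as well. Let $f$ be the number of free layers.

**Lemma 6.**
$$\log_2\mathfrak C(\Pi)\le f+\sum_{i\le k}\ell_i\big(w_i+2\lceil\log_2H_0\rceil+2\big)+\lceil\log_2B\rceil+1.$$

**Proof.** Fix an arbitrary table and a layer $h\le H_0$, since later layers contribute only one pair. We encode the pair that $\pi_\theta$ reaches in layer $h$, for a decoder who knows the table.

First record the actions of $\pi_\theta$ in all free layers. Define the *default* action to be the recorded action in a free layer, $0$ at a lock state, and the action common to all policies elsewhere. The path departs from the default only at lock states of locks that have $\theta$ as a member.

Starting at $s_\top$, repeat the following. If no departure remains up to layer $h$, write a stop bit. Otherwise write:

- a continue bit;
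- the layer of the next departure, from which the decoder finds its state and lock $J$ by following defaults;
- the last lock state of $J$ on the path up to layer $h$, and the action taken there.

Then resume just after that action. A level-$i$ lock has at most $2^{w_i}$ lock states per layer, so one record takes $w_i+2\lceil\log_2H_0\rceil+2$ bits.

The recorded locks are distinct, and $\theta$ is a member of all of them. As soon as $\ell_i$ locks of some level $i$ have been recorded, stop and write the index of $\theta$ among their fewer than $B$ common members.

In either case the code determines the pair in layer $h$. It is self-delimiting and has at most the stated length. ∎

### C.3 Reference and Planted Distributions

A *$\theta$-run* of a call or an instance is the set of leaves that $\pi_\theta$ visits in one possible execution of it. Explicitly:

- A leaf has one run, consisting of itself.
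- A run of a call is a run of one of its instances.
- A run of an instance of level at most $k$ is a union of runs, one for each call that $\pi_\theta$ makes directly in it.

The *parity* of a $\theta$-run is the sum of $g_\lambda(\theta)$ over its leaves, modulo two.

Under the *reference distribution* $\mathbb Q_0$, the vector $\phi$ is uniform and independent of $\mathbf g$. In the constant case, $\mathbf g$ is uniform. In the full case, $\mathbf g$ is uniform subject to the following linear constraints: for every $\theta$ and every level-$0$ instance $I$, all $\theta$-runs of $I$ have the same parity, denoted $\psi_I(\theta)$.

Let $W_\theta$ be the event that, for every level-$0$ instance $I$, every $\theta$-run of $I$ has parity $\phi_I$. The *planted distribution* is $\mathbb Q_\theta=\mathbb Q_0(\cdot\mid W_\theta)$. Under it, $V^{\pi_\theta}=1$.

Given a set $K$ of leaves, say that a call or instance is *complete for $\theta$* if $K$ contains one of its $\theta$-runs. Say that $K$ *exposes* $\theta$ if some level-$0$ instance is complete for $\theta$. In the constant case, also say that $K$ exposes $\theta$ if two instances of the same level-$1$ call are complete for $\theta$.

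**Lemma 7.** *If $K$ does not expose $\theta$, then $(\phi,\mathbf g_K)$ has the same law under $\mathbb Q_0$ and $\mathbb Q_\theta$.*

**Proof.** *Full case.* Every incomplete call or instance has a set $X$ of its leaves that is disjoint from $K$ and meets each of its $\theta$-runs exactly once. This follows by induction. For a leaf, take the leaf itself. For an instance, take the set of one incomplete call made by $\pi_\theta$. For a call, take the union of the sets of its instances, all of which are incomplete.

Take such a set $X$ for a level-$0$ instance $I$, and flip $g_\lambda(\theta)$ for every $\lambda\in X$. This preserves $\mathbb Q_0$ and $(\phi,\mathbf g_K)$. It flips $\psi_I(\theta)$ and leaves the other level-$0$ instances unchanged. Hence $(\psi_I(\theta))_I$ is uniform given $(\phi,\mathbf g_K)$, and $W_\theta$ is independent of $(\phi,\mathbf g_K)$.

*Constant case.* Here $\mathbb Q_\theta$ is uniform on the linear space $W_\theta$. It suffices to show that every value of $(\phi,\mathbf g_K)$ extends to a point of $W_\theta$.

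Fix a level-$0$ instance $I$, and let $\alpha_t$ be the call that $\pi_\theta$ makes at stage $t$. Each $\alpha_t$ has at most one complete instance, and some $\alpha_t$ has none. We can therefore choose bits $\sigma_t$ that sum to $\phi_I$ modulo two and agree with the parities of the complete instances. Every other instance of $\alpha_t$ has a single $\theta$-run, which contains a leaf outside $K$. Set its unassigned leaves so that its parity is $\sigma_t$. These runs are disjoint, so the choices do not conflict. ∎

### C.4 A Pebbling Lemma

**Lemma 8.** *Suppose a $k$-checkpoint learner takes $T$ samples and the environment never draws the same value $j$ twice. Then the set $K$ of visited leaves exposes at most $T$ elements of $\Theta$.*

**Proof.** View the current state and the $k$ slots as $k+1$ pebbles. A pebble is *inside* an instance if its state belongs to that instance or to one nested in it. Call a level-$i$ instance *crowded* if at some time more than $k+1-i$ pebbles are inside it, and *lean* otherwise. Every level-$0$ instance is lean, and every visited leaf is crowded. The *children* of an instance are the instances of the calls made directly in it.

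*A lean instance has at most one crowded child per stage.* Let $I$ be lean of level $i$. Consider the first time a child $I'$ of stage $t$ contains more than $k-i$ pebbles. These are then all the pebbles inside $I$. Since $I$ is never drawn again, a pebble can enter $I$ only by being copied from another pebble inside it. So from then on, every pebble inside $I$ is inside $I'$ or at a later stage. No other child of stage $t$ receives a pebble again, which proves the claim.

Say that a lean instance *spells* $\theta$ if it has a crowded child at every stage and the words $v$ of these children concatenate to $\theta$. Each lean instance spells at most one $\theta$. Each sample enters at most one new instance of level at most $k$. Hence at most $T$ elements of $\Theta$ are spelled.

*If a lean instance $I$ is complete for $\theta$, then $\theta$ is spelled.* Indeed, $I$ is not a leaf, because complete leaves are crowded. So $I$ has a complete child at every stage, and the words of these children concatenate to $\theta$. If all of them are crowded, then $I$ spells $\theta$. Otherwise one of them is lean and complete, and we apply downward induction on the level.

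Finally, suppose $K$ exposes $\theta$. Either a level-$0$ instance is complete, or two children of a level-$0$ instance at the same stage are complete. In both cases some complete instance is lean, so $\theta$ is spelled. ∎

### C.5 Lower Bound Argument

**Lemma 9.** *If $H_0\le N/32$, then $n_k(\Pi;1/8,1/8)>N/32$.*

**Proof.** Suppose a learner succeeds with at most $N/32$ samples. After it stops, restart and run its output policy for $H_0$ steps. The extended learner takes at most $T=N/16$ samples. Let $\mathrm{Win}$ be the event that this last episode pays one. Write $\mathbb P_0$ and $\mathbb P_\theta$ for the laws of the interaction when the MDP is drawn from $\mathbb Q_0$ and $\mathbb Q_\theta$.

The PAC guarantee gives $\mathbb P_\theta(\mathrm{Win})\ge(7/8)^2>3/4$ for every $\theta$.

Under $\mathbb P_0$, the last episode draws a new level-$0$ instance with probability at least $1-T/N^2$. The bit $\phi_I$ of a new instance is independent of everything seen before the final reward. Hence $\mathbb P_0(\mathrm{Win})\le1/2+T/N^2$.

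Fix the learner's random bits and the sequence of draws $j$. Whether a given transcript occurs then depends only on $(\phi,\mathbf g_K)$, where $K$ is the set of leaves in that transcript. By Lemma 7, every transcript that does not expose $\theta$ has the same probability under $\mathbb P_0$ and $\mathbb P_\theta$. Therefore

$$\mathbb P_\theta(\mathrm{Win})\le\mathbb P_0(\mathrm{Win})+\mathbb P_0(K\text{ exposes }\theta).$$

Average over $\theta$. Some draw repeats with probability at most $T^2/N^2$, and otherwise Lemma 8 applies. We obtain

$$\frac34<\frac12+\frac T{N^2}+\frac{T^2}{N^2}+\frac TN\le\frac12+\frac2{256}+\frac1{16},$$

which is false. ∎

### C.6 Proof of Theorem 3

Take the constant case. For $\beta\ge2$ a power of two, set

$$c=\beta^3\log_2\beta,\qquad n=\beta c,\qquad r_0=c,\qquad w_0=c/\beta,\qquad r_1=c/\beta^2,\qquad w_1=1.$$

Then $m_1=\beta^2$, $f=2c$, $\ell_0=2\beta$, $\ell_1=2\beta^3$, and $H_0=O(\beta^2n)$. By Lemma 6, there is an absolute constant $c_0\ge5$ with $\max\{\mathfrak C(\Pi),H_0\}\le2^{c_0c}$.

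Given $H$, choose the largest $\beta$ with $2^{c_0c}\le H$. Then $c=\Theta(\log H)$ and $\beta=\Theta((\log H/\log\log H)^{1/3})$. So $N=H^{\Theta(\beta)}$, and Lemma 9 gives the lower bound. By (4), $\log(S|\Pi|)=O(n)=O(\log^{4/3}H)$.

It remains to check coverage. Consider a reachable state in layers $2,\dots,H_0$ whose name contains $d$ draws and $l$ bits of the words $u$ and $v$, finished or not. Then $l\le\sum_i(r_i+w_i)\le4c$. Every policy visits this state with probability at most $N^{-2d}$. Uniformly random actions visit it with probability $N^{-2d}2^{-l-1}$, because the first action makes $b$ uniform and independent of the rest of the name. The ratio is at most $2^{4c+1}\le H$. In all other layers the ratio is one. ∎

### C.7 Proof of Theorem 4

Take the full case. For $\beta\ge2$ a power of two, set

$$c=\beta^{2^{k+2}-2},\qquad n=\beta c,\qquad r_i=c/\beta^{2^{i+1}-2},\qquad w_i=r_i/\beta.$$

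By induction, $m_i=\beta^{2^{i+1}-2}$. Thus $m_ir_i=c$ for $i\le k$ and $m_{k+1}=c$, so $f=(k+2)c$. Also $\ell_iw_i=2c$, $w_i\ge w_k=\sqrt c$, and $\log H_0=O(\log c)$. By Lemma 6, there is a constant $c_0$, depending only on $k$, with $\max\{\mathfrak C(\Pi),H_0\}\le2^{c_0c}$.

Given $H$, choose the largest $\beta$ with $2^{c_0c}\le H$. Then $c=\Theta(\log H)$ and $\beta=c^{\gamma_k}$. Hence

$$N=H^{\Theta((\log H)^{\gamma_k})},\qquad\log_2|\Pi|\le n=O(\log^{3/2}H).$$

Since $|\Gamma|=2^N$, (4) gives $N\le\log_2S\le2N$ for large $H$. Lemma 9 now yields

$$n_k(\Pi;1/8,1/8)>\frac N{32}\ge\frac{\log_2S}{64}\ge\frac N{64}.\qquad∎$$
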